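\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{{\bm l}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\Av}{\mathsf M}
\newcommand{\op}{\mathrm{op}}

\title{Efficient mediation and spillover analysis of cluster-randomized trials with latent cluster effects: smoothness thresholds that do not grow with cluster size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
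\maketitle

\begin{abstract}
Mediation effects in cluster-randomized trials involve regressions on the covariates and mediators of all cluster members. Without further structure, the smoothness needed for root-$K$ inference from $K$ clusters grows linearly with cluster size. We show that latent cluster effects remove this growth. We consider bounded cluster sizes and outcomes, a finite-valued mediator, and $d$ continuous covariates per member. The members' covariate--mediator pairs are independent given an arbitrary latent variable, with $\beta$-H\"older densities and a joint density bounded away from zero. The outcome regression is $s$-H\"older in each member's covariates and is otherwise unrestricted. If $\beta>d/4$ and $s+\beta>d/2$, a polynomial-time spectral estimator attains the nonparametric efficiency bound for the natural direct, natural indirect, individual mediation and spillover mediation effects. For the last two effects, with clusters of at least two members, reversing either inequality makes root-$K$ estimation impossible. For the natural direct and indirect effects a second threshold appears when $\beta<d/4$. An estimator based on exhaustive search is efficient if $s\beta>d^2/8$, and no estimator is root-$K$ consistent if $s\beta<d^2/8$ and some clusters have at least $d/(2\beta)$ members. No summary function, copula, exchangeability or bound on the number of latent classes is used.
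\end{abstract}

\section{Introduction}

Mediation analysis of a cluster-randomized trial (CRT) splits the total effect into a natural direct effect (NDE) and a natural indirect effect (NIE). The NIE splits further into an individual mediation effect (IME), carried by a person's own mediator, and a spillover mediation effect (SME), carried by the mediators of other members (VanderWeele et al., 2013). Cheng and Li (2024) derived the efficient influence functions (EIFs) of these estimands. Their data-adaptive estimators are efficient when the nuisance functions converge quickly enough, for example faster than $K^{-1/4}$ with $K$ clusters. Related rate conditions underlie the work of Ham, Cheng and Li (2026) on post-treatment confounding, and of Park and Kang (2022) and Lee, Zeng and Hudgens (2025) on partial interference.

Interference makes these conditions demanding. With $n$ members and $d$ covariates per member, the outcome regression has $nd$ continuous arguments, and the rate $K^{-1/4}$ requires more than $nd/2$ derivatives (Stone, 1982). Higher-order influence functions relax the requirement to $s+\beta>nd/2$, where $s$ and $\beta$ are the smoothness of the regression and the weight (Robins et al., 2008; Liu et al., 2017). For general H\"older nuisances this cannot be improved (Robins et al., 2009). Cheng and Li (2024) therefore implement their estimators with symmetric summary statistics and an exchangeable copula, and they leave the joint mediator density and the exchangeability restriction for future work.

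This article asks whether the usual explanation of clustering, that members are dependent because they share latent factors, is enough to avoid these reductions. We assume that the members' covariate--mediator pairs are independent given an arbitrary latent variable, with $\beta$-H\"older densities and a positive joint density. We leave the form of interference in the outcome unrestricted. For bounded cluster sizes and outcomes and a finite-valued mediator, we obtain three results. First, all four effects can be estimated efficiently in polynomial time if $\beta>d/4$ and $s+\beta>d/2$. The latter is the classical condition for independent individuals. Second, the NDE and NIE can be estimated efficiently for any $\beta>0$ if $s\beta>d^2/8$, although we then use exhaustive search. Third, these thresholds are sharp apart from their boundaries: for the IME and SME when clusters have at least two members, and for the NDE and NIE when $\beta>d/4$ or clusters have at least $d/(2\beta)$ members.

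The outcome regression itself remains as hard to estimate as before. What changes is the bound on the bias. The bias is an inner product of two nuisance errors, and it is usually bounded by the product of their $L_2$ norms. Latent independence makes the weight a summable combination of product functions. The regression error then needs to be small only when tested against product functions, which is a much weaker requirement.

Several ingredients come from earlier work. Mixtures of product densities have been studied for identification (Hall and Zhou, 2003) and for density estimation under rank constraints (Vandermeulen and Ledent, 2021; Chhor, Klopp and Tsybakov, 2024). We combine hyperbolic cross approximation (D\~ung, Temlyakov and Ullrich, 2018), tensor algebras (Varopoulos, 1967), cut norms (Frieze and Kannan, 1999) and tensor unfolding (Richard and Montanari, 2014). Bias removal by polynomial expansion and independent subsamples follows Kerkyacharian and Picard (1996), Newey and Robins (2018) and Koltchinskii and Li (2023). Letting the outcomes guide the weight model resembles collaborative estimation (van der Laan and Gruber, 2010). The lower bounds adapt the mixtures of Robins et al.\ (2009) and the second-moment method for spiked tensors (Montanari, Reichman and Zeitouni, 2015).

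\section{Preliminaries}

\subsection{Notation and data structure}

We observe $K$ independent copies of $\bm O=(N,V,\bm X,A,\bm M,\bm Y)$. Here $N$ is the cluster size, $V$ is a cluster-level covariate, and the treatment $A$ is randomized with known probability $\pi\in(0,1)$. Write $\pi_1=\pi$ and $\pi_0=1-\pi$. Member $j$ has covariates $X_j\in[0,1]^d$ with $d\ge1$, a mediator $M_j$ in a finite set $\mathcal M$ with at least two elements, and an outcome $Y_j\in[-1,1]$. The pair $(N,V)$ has a fixed distribution with finite support, whose points we call strata. All other features of the distribution may differ between strata, so cluster size may be informative.

Fix a stratum with $N=n$, and let $Z_j=(X_j,M_j)\in\cZ=[0,1]^d\times\mathcal M$. Densities, inner products and $L_2$ norms on $\cZ^n$ refer to the uniform probability measure. Let $f_a$ be the density of $\bm Z=(Z_1,\dots,Z_n)$ given $A=a$. By randomization, $f_0$ and $f_1$ have the same covariate marginal $f_X$. Define
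\[
\eta_j(a,\bm z)=\E(Y_j\mid A=a,\bm Z=\bm z),\qquad
\kappa_j=f(m_j\mid \bm x,A=1),\qquad \kappa_{-j}=f(\bm m_{-j}\mid \bm x,A=0).
\]
For a function on $\cZ$, $\|\cdot\|_{C^t}$ is the largest H\"older norm in $x$ over the values of $m$. It bounds the derivatives of order below $t$, and the H\"older seminorm of exponent $t-\lceil t\rceil+1$ of those of order $\lceil t\rceil-1$.

\subsection{A motivating example}

The \emph{Red de Protecci\'on Social} trial analyzed by Cheng and Li (2024) has about eleven children per cluster and a mediator scored from 0 to 12. Suppose that a trial with clusters of this size recorded three continuous covariates per child, and take $s=\beta$. The rate $K^{-1/4}$ then requires $s>16.5$, and higher-order influence functions require $s>8.25$. Under latent independence, $s>0.75$ suffices.

\section{Causal estimands, assumptions, and identification}

Let $\bm M(a)$ and $Y_j(a,\bm m)$ denote potential mediators and outcomes. The cluster-average estimands are built from
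\[
\theta(a,a^*)=\E\Big[\frac1N\sum_{j=1}^N Y_j\{a,\bm M(a^*)\}\Big],\qquad
\tau=\E\Big[\frac1N\sum_{j=1}^N Y_j\{1,M_j(1),\bm M_{-j}(0)\}\Big].
\]
They are $\mathrm{NDE}=\theta(1,0)-\theta(0,0)$, $\mathrm{NIE}=\theta(1,1)-\theta(1,0)$, $\mathrm{IME}=\tau-\theta(1,0)$ and $\mathrm{SME}=\theta(1,1)-\tau$. The individual-average versions weight each cluster by $N/\E(N)$. All our results apply to both versions.

\begin{assumption}[Identification]\label{a:id}
Assumptions 1--5 of Cheng and Li (2024) hold. These are consistency, randomization, sequential ignorability, independent sampling with positivity, and the cross-world condition $M_j(1)\perp\bm M_{-j}(0)\mid N,V,\bm X$.
\end{assumption}

By Theorem 1 of Cheng and Li (2024), $\theta(a,a^*)$ and $\tau$ are then the averages over strata of
\begin{equation}\label{eq:id}
\frac1n\sum_{j=1}^n\ip{\eta_j(a,\cdot)}{f_{a^*}}\qquad\text{and}\qquad
\frac1n\sum_{j=1}^n\ip{\eta_j(1,\cdot)}{f_X\kappa_j\kappa_{-j}}.
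\end{equation}
Our theorems concern these functionals, and Assumption \ref{a:id} serves only to interpret them. It does not restrict the laws considered below, because $\bm M(0)$, $\bm M(1)$ and the potential outcomes can be taken independent given $(N,V,\bm X)$. Fix known constants $s,\beta>0$, $B\ge2$ and $0<c\le1/2$.

\begin{assumption}[Latent independence]\label{a:mix}
In each stratum and arm, $f_a\ge c$ and
\[
f_a(\bm z)=\int\prod_{j=1}^n f_{aj}(z_j\mid u)\,\nu_a(\mathrm du),
\]
where $\nu_a$ is a probability measure on an arbitrary space and the $f_{aj}(\cdot\mid u)$ are densities with $\|f_{aj}(\cdot\mid u)\|_{C^\beta}\le B$.
\end{assumption}

\begin{assumption}[Smooth outcome regression]\label{a:out}
In each stratum, for all $a,j,k$ and all values of the other arguments, $z_k\mapsto\eta_j(a,\bm z)$ has $C^s$ norm at most $B$.
\end{assumption}

In Assumption \ref{a:mix} the latent variable may be infinite-dimensional, and members need not be identically distributed. We do not identify or estimate its distribution. One example is an exchangeable Gaussian copula with correlation in $[0,1)$, when the covariates are independent with smooth positive densities and each member's mediator probabilities are smooth positive functions of that member's covariates. Assumption \ref{a:out} lets each outcome depend on every member, with interactions of every order. The dependence among outcomes is unrestricted.

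The \emph{model} consists of all laws satisfying Assumptions \ref{a:mix} and \ref{a:out}. Let $\mathcal D_\zeta$ be the nonparametric EIF of an estimand $\zeta$. We call $\zeta$ \emph{efficiently estimable} if some estimator satisfies
\[
\widehat\zeta-\zeta=\frac1K\sum_{i=1}^K\mathcal D_\zeta(\bm O_i)+o_p(K^{-1/2})\quad\text{uniformly over the model.}
\]
We call $\zeta$ \emph{not root-$K$ estimable} if, for some $\varepsilon>0$,
\[
\liminf_{K\to\infty}\ \inf_{\widehat\zeta}\ \sup_{\Prob}\ \Prob\big(|\widehat\zeta-\zeta|>K^{-1/2+\varepsilon}\big)>0 .
\]

\section{Efficient estimation}

\subsection{Influence function estimators and their bias}

Theorem 2 of Cheng and Li (2024) gives the cluster-average EIFs as $\psi_\theta-\theta(a,a^*)$ and $\psi_\tau-\tau$, where
\begin{align*}
\psi_\theta&=\frac1N\sum_{j}\Big[\frac{\mathbb I(A=a)}{\pi_a}\,w\,(Y_j-\eta_j)+\frac{\mathbb I(A=a^*)}{\pi_{a^*}}\,(\eta_j-u^{(1)}_j)+u^{(1)}_j\Big],\\
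\psi_\tau&=\frac1N\sum_{j}\Big[\frac{A}{\pi}\big\{w_j(Y_j-\eta_j)+u^{(2)}_j-u^{(4)}_j\big\}+\frac{1-A}{1-\pi}\,(u^{(3)}_j-u^{(4)}_j)+u^{(4)}_j\Big].
\end{align*}
Here $w=f_{a^*}/f_a$, $w_j=f_X\kappa_j\kappa_{-j}/f_1$, and $\eta_j=\eta_j(a,\bm Z)$, with $a=1$ in $\psi_\tau$. The functions $u_j^{(1)},\dots,u_j^{(4)}$ integrate $\eta_j$ over the relevant mediators against $f_{a^*}/f_X$, $\kappa_{-j}$, $\kappa_j$ and $\kappa_j\kappa_{-j}$, respectively. The individual-average EIFs are $N(\psi-\zeta)/\E(N)$.

We keep these formulas and change the nuisance estimates. We use $\lfloor K/\sqrt{\log K}\rfloor$ clusters for training, and average $\widehat\psi$ over the remaining clusters with weights $1$ or $N$. Write $\eta=\eta_j(1,\cdot)$. For $\theta(1,0)$, the contribution of member $j$ to the conditional bias in one stratum is
\begin{equation}\label{eq:bias}
\ip{(\eta-\widehat\eta)f_1}{\widehat w-w}.
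\end{equation}
For $\tau$ it is \eqref{eq:bias} with $w_j$ in place of $w$, minus
\begin{equation}\label{eq:bias2}
\ip{\widehat\eta f_X}{(\widehat\kappa_j-\kappa_j)(\widehat\kappa_{-j}-\kappa_{-j})}.
\end{equation}
For $\theta(a,a)$ we take $\widehat w=1$, and the bias is zero.

Call $p$ a \emph{marginal} if it is obtained from $f_0$ or $f_1$ by averaging over some, possibly none, of the mediators. A \emph{ratio} is a finite product of marginals and their reciprocals. Both weights and all the conditional densities above are ratios. Consider the conditions
\[
\text{(I)}\quad \beta>d/4\ \text{ and }\ s+\beta>d/2,\qquad\qquad\text{(II)}\quad s\beta>d^2/8 .
\]

\begin{proposition}\label{p:main}
Suppose that Assumptions \ref{a:mix} and \ref{a:out} hold, together with (I) or (II). For every ratio $w$ there are training-sample estimates with $|\widehat\eta|\le1$ such that, uniformly over the model, $\|\widehat\eta-\eta\|_\infty+\|\widehat w-w\|_2=o_p(1)$ and \eqref{eq:bias} is $o_p(K^{-1/2})$.
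\end{proposition}

\subsection{A spectral estimator for all four effects}\label{s:spec}

Fix an integer $D\ge\max(s,\beta)$. Let $P_l$ be the orthogonal projection onto functions on $\cZ$ that, for each $m$, are polynomials of degree at most $D$ in each coordinate on each dyadic cube of side $2^{-l}$. Put $Q_l=P_l-P_{l-1}$, with $P_{-1}=0$. A \emph{block} is a multi-index $\bl=(l_1,\dots,l_n)$, with
\[
Q_\bl=Q_{l_1}\otimes\dots\otimes Q_{l_n},\qquad \Lambda=2^{d\sum_jl_j},\qquad L=2^{d\max_jl_j}.
\]
For a small $\delta>0$, let $J=K^{1-\delta}$ and let $S=\sum_{\Lambda\le J}Q_\bl$ be the hyperbolic cross projection.

Since (I) is strict, we may decrease $\beta$ slightly and then decrease $s$ so that $s\le\beta$. Write $b=\beta/d$ and $\sigma=s/d$, and put
\begin{equation}\label{eq:gamma}
\gamma=\min(b-1/4,\ b+\sigma-1/2,\ 1/2),\qquad\delta=\gamma/2 .
\end{equation}
Steps 1, 3 and 4 below use separate training folds.
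\begin{enumerate}
\item Let $\widehat\eta$ be the regressogram, for each mediator configuration, on the finest dyadic grid of $[0,1]^{nd}$ with at most $K^{1/2}$ cells.
\item In each block with $\Lambda>J$, assign the members one at a time to whichever of two groups has the smaller sum of levels. This factors $\Lambda=\Lambda_+\Lambda_-$ with $\Lambda_-\le\Lambda_+\le L\Lambda_-$. Let $\phi_+$ and $\phi_-$ be the vectors of orthonormal basis functions of the two groups. Discard the block if $\Lambda_+>K$.
\item On two folds of treated clusters, compute the means $\widehat\Gamma_1$ and $\widehat\Gamma_2$ of $(Y_j-\widehat\eta)\phi_+\phi_-^\top$. Let $\Pi$ project onto the eigenvectors of
\[
\widehat\Sigma=(\widehat\Gamma_1^\top\widehat\Gamma_2+\widehat\Gamma_2^\top\widehat\Gamma_1)/2
\]
whose eigenvalues exceed $t^2$, where $t=\Lambda^bK^{-1/2-\delta}$.
\item Let $\cS$ be spanned by the range of $S$ and the entries of $\phi_+(\Pi\phi_-)^\top$ from all retained blocks. Put $\widehat w=\sum_k\cW(\varphi_k)\varphi_k$, where $(\varphi_k)$ is an orthonormal basis of $\cS$ and $\cW(T)$ is the debiased estimate of $\ip wT$ in Lemma \ref{l:ratio}(ii).
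\end{enumerate}
The conditional mediator densities are estimated on further folds by Lemma \ref{l:ratio}(i). The control-arm regression is estimated as in Step 1.

\begin{theorem}\label{t:one}
Under Assumptions \ref{a:mix} and \ref{a:out} and condition (I), the NDE, NIE, IME and SME are efficiently estimable. For fixed model constants and cluster sizes, the estimator above uses polynomially many arithmetic operations and eigendecompositions of polynomial size.
\end{theorem}

The residuals select the directions in which the weight must be estimated with little bias. In every other direction of a retained block the regression error has operator norm $O(t)$, while the weight has nuclear norm $O(\Lambda^{-b})$. Their inner product is therefore negligible. The sample variance of the estimated influence values is consistent, so Wald intervals are valid uniformly over laws whose efficiency bound is bounded away from zero.

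\subsection{Natural direct and indirect effects with rough densities}

When $\beta\le d/4$, we fit $\widehat\eta$ in the H\"older class by matching moments against all products of piecewise polynomials, at all resolutions simultaneously. We fit the high-frequency part of $w$ to the same product functions under a tensor norm penalty. Appendix B.2 gives the construction.

\begin{theorem}\label{t:two}
Under Assumptions \ref{a:mix} and \ref{a:out} and condition (II), the NDE and NIE are efficiently estimable.
\end{theorem}

Thus, for every $\beta>0$, one finite amount of outcome smoothness suffices for all cluster sizes. For comparison, suppose that the weight were estimated at the single-member rate $K^{-\beta/(2\beta+d)}$ and the regression at its minimax rate $K^{-s/(2s+nd)}$. The usual product condition (Chernozhukov et al., 2018) would then read $s\beta>nd^2/4$.

\begin{remark}\label{r:ext}
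The proofs of Theorems \ref{t:one} and \ref{t:two} cover two extensions. First, $\nu_a$ may be a signed measure of bounded total variation, with arbitrary factors in the H\"older ball, provided that $f_a\ge c$. This allows direct interaction between members, for example densities proportional to $\exp\{\sum_{j,k}g_j(z_j)g_k(z_k)\}$ with $g_j$ in a $C^\beta$ ball. Second, the mediator may take values in $[0,1]$, with $d$ counting this coordinate and smoothness imposed in it as well. We do not claim sharpness for continuous mediators.
\end{remark}

\section{Sharpness of the thresholds}

\begin{theorem}\label{t:low}
Suppose that some cluster size $n\ge2$ has positive probability.
\begin{enumerate}
\item[(i)] If $s+\beta<d/2$, none of the four effects is root-$K$ estimable.
\item[(ii)] If $\beta<d/4$, the IME and SME are not root-$K$ estimable, whatever the value of $s$.
\item[(iii)] If $\beta<d/4$, $s\beta<d^2/8$ and $n\ge d/(2\beta)$, the NDE and NIE are not root-$K$ estimable.
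\item[(iv)] Replace the mixture representation in Assumption \ref{a:mix} by the requirement that $f_a$ have $\beta$-H\"older norm at most $B$ on $\cZ^n$. Then none of the four effects is root-$K$ estimable if $s+\beta<nd/2$.
\end{enumerate}
\end{theorem}

Parts (i) and (iv) transfer the bound of Robins et al.\ (2009) to the present estimands. Part (iv) shows that latent independence is what removes the factor $n$. Part (ii) bears on the observation of Cheng and Li (2024) that their estimators of $\tau$ need a correct marginal mediator model. Even a known outcome regression cannot compensate for a very rough mediator distribution. Part (iii) requires a different construction, with polynomially many latent classes that are each too weak to detect. Table \ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Root-$K$ estimation with clusters of size $n\ge2$. Under Assumption \ref{a:mix}, efficient estimation is possible above each threshold and root-$K$ estimation is impossible below it.}\label{tab}
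\begin{tabular}{lll}
\toprule
Joint density & NDE and NIE & IME and SME\\
\midrule
H\"older only & requires $s+\beta\ge nd/2$ & requires $s+\beta\ge nd/2$\\
Assumption \ref{a:mix}, $\beta>d/4$ & threshold $s+\beta=d/2$ & threshold $s+\beta=d/2$\\
Assumption \ref{a:mix}, $\beta<d/4$ & threshold $s\beta=d^2/8$, if $n\ge d/(2\beta)$ & impossible for every $s$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Proposition \ref{p:main} is not specific to mediation. Consider an observational study with individual treatments $\bm M$, joint density $f$ and partial interference, and the mean outcome under a fixed allocation law $q(\bm m)$ (Hudgens and Halloran, 2008). The bias of the augmented weighting estimator is \eqref{eq:bias}, with outcome $q(\bm M)Y_j$ and ratio $f_X/f$. Under the corresponding assumptions, either (I) or (II) therefore gives efficient estimation of direct and spillover policy effects.

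The results are asymptotic in $K$ with bounded cluster sizes. The thresholds do not depend on $n$, but the constants, logarithmic factors and computing time do, and we make no claim about trials with a few dozen clusters. The estimators use the smoothness indices, and cluster-level covariates are discrete. We have not settled the boundary cases, or the exact threshold for the NDE and NIE when $\beta<d/4$ and all clusters have fewer than $d/(2\beta)$ members. We also do not know whether Theorem \ref{t:two} can be achieved in polynomial time.

Finally, Assumption \ref{a:mix} concerns only the observed distribution and does not protect against confounding. A latent factor that also affects the outcomes can violate sequential ignorability. A factor shared by the two potential worlds can violate the cross-world condition, in which case $\tau$ has the interventional interpretation noted by Cheng and Li (2024).

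\appendix
\section*{Appendix A. Estimation of ratios}

We work in one stratum. Constants $C$ depend only on the model constants and $n$. In Appendices A and B, $x\lesssim y$ means that $x\le C(\log K)^Cy$ with probability tending to one, uniformly over the model. A quantity is \emph{polynomially small} if it is $\lesssim K^{-\varepsilon}$ for a fixed $\varepsilon>0$.

We use a bounded number of disjoint folds, each with $\lfloor K/\log K\rfloor$ training clusters from one arm of the stratum. They are available with probability tending to one. Every new estimate uses new folds, and $\Eh$ denotes the mean over a fold. Throughout, $b=\beta/d$, $\sigma=s/d$, $J=K^{1-\delta}$ and $\rho=J^{-b}$. For a single level $l$ we write $L=2^{dl}$.

The following standard bounds hold cube by cube, for $0<r\le D$:
\begin{equation}\label{eq:proj}
\|P_lg\|_\infty\le C\|g\|_\infty,\qquad \|g-P_lg\|_\infty\le CL^{-r/d}\|g\|_{C^r}.
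\end{equation}
The range of $P_l$ has an orthonormal basis of functions that are supported on single cubes and bounded by $C\sqrt L$, with boundedly many functions per cube. There are $\lesssim1$ blocks with $\Lambda\le K^C$. Hence $S$ has rank $\lesssim J$ and norm $\lesssim1$ on $L_\infty$.

\subsection*{A.1. Tensor norms}

For a function $h$ on $\cZ^n$, define
\[
\|h\|_{(r)}=\inf\Big\{\sum_{k}\prod_{j=1}^n\|h_{kj}\|_{C^r}:\ h=\sum_{k=1}^\infty h_{k1}\otimes\dots\otimes h_{kn}\Big\}.
\]
Define $\|h\|_{(0)}$ in the same way, with bounded measurable factors and supremum norms. These norms are submultiplicative up to a constant and dominate $\|h\|_\infty$. The operator $S$ has norm $\lesssim1$ for $\|\cdot\|_{(0)}$.

\begin{lemma}\label{l:wiener}
For $0<\beta'<\beta$, every marginal $p$ satisfies $\|p\|_{(\beta')}+\|1/p\|_{(\beta')}\le C$.
\end{lemma}

\begin{proof}
Averaging over mediators preserves the mixture form, the H\"older bound and the bound $p\ge c$. Let $\mathcal A$ be the $n$-fold projective tensor product of the complex Banach algebra $C^{\beta'}(\cZ)$. The characters of $C^{\beta'}(\cZ)$ are the point evaluations, because this algebra is self-adjoint, inverse-closed and separates points. Restricting to each factor shows that the characters of $\mathcal A$ are the evaluations at points of $\cZ^n$. By Gelfand's theorem, an element of $\mathcal A$ that vanishes nowhere is invertible.

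By the Arzel\`a--Ascoli theorem, the products of functions from the $C^\beta$ ball form a compact subset of $\mathcal A$. The closed absolutely convex hull of this set is compact and contains the Bochner integral that represents $p$. The elements of the hull whose values are real and at least $c$ form a compact set of invertible elements. Inversion is continuous, so it is bounded on this set. Passing to real factors costs a constant.
\end{proof}

Conditions (I) and (II) are strict, so from now on we rename $\beta'$ as $\beta$. Every ratio $h$ then has $\|h\|_{(\beta)}\le C$. Applying \eqref{eq:proj} to each factor and summing over blocks gives
\begin{equation}\label{eq:tail}
\|Q_\bl h\|_{(0)}\le C\Lambda^{-b},\qquad \|h-Sh\|_{(0)}\lesssim\rho .
\end{equation}

\subsection*{A.2. Noise functionals}

Call a random linear functional $\cN$ a \emph{noise} if, with probability tending to one,
\[
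\cN(T)=\sum_i(\Eh_i-\E)(U_iT)+\ip{\varrho}{T}\quad\text{for all bounded }T.
\]
Here the sum has boundedly many terms and $\|\varrho\|_\infty\lesssim K^{-1}$. Each $U_i$ is a linear operator, independent of fold $i$, whose $L_2$ and $L_\infty$ operator norms are surely at most $C(\log K)^C$. The expectation is over one cluster from the law of fold $i$.

Let $\cG_l$ be the set of products $g_1\otimes\dots\otimes g_n$ in which $\|g_j\|_\infty\le1$ and each $g_j$ is piecewise polynomial at level $l$, of degree at most $2D$ in each coordinate.

\begin{lemma}\label{l:noise}
Let $\cN$ be a noise.
\begin{enumerate}
\item[(i)] If $T_1,T_2,\dots$ are independent of the folds defining $\cN$, then $\sum_k\cN(T_k)^2\lesssim K^{-1}\sum_k\|T_k\|_2^2$.
\item[(ii)] Simultaneously for all $l$ with $L\le K$, $\ \sup_{G\in\cG_l}|\cN(G)|\lesssim\sqrt{L/K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each term of the sum, condition on everything outside fold $i$. Part (i) follows from the variance bound and Markov's inequality. For (ii), each factor $g_j$ ranges over the unit ball of a space of dimension at most $CL$. This ball has a $1/(2n)$-net with at most $e^{CL}$ points. By multilinearity, the supremum is at most twice the maximum over products of net points. Hoeffding's inequality and a union bound over these products and over $l$ finish the proof.
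\end{proof}

\subsection*{A.3. Debiased ratios}

\begin{lemma}\label{l:ratio}
Let $h=\prod_kp_k^{\iota_k}$ be a ratio, with $\iota_k=\pm1$, and put $\bar h=\prod_k(Sp_k)^{\iota_k}$.
\begin{enumerate}
\item[(i)] We have $\|\bar h-h\|_{(0)}\lesssim\rho$. There is an estimate $\widetilde h$ such that $\|\widetilde h-\bar h\|_\infty\lesssim K^{-\delta/2}$ and $T\mapsto\ip{\widetilde h-\bar h}{T}$ is a noise.
\item[(ii)] There are an estimate $\cW(T)$, linear in $T$, and a nonrandom function $h^\flat$ such that $\|h^\flat-h\|_{(0)}\lesssim\rho^2$ and $\cW(T)-\ip{h^\flat}{T}$ is a noise.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{l:wiener}, \eqref{eq:tail} and the Neumann series, $\|1/Sp_k\|_{(0)}\le C$ for large $K$. Hence $v_k=(p_k-Sp_k)/Sp_k$ satisfies $\|v_k\|_{(0)}\lesssim\rho$. Put $h^\flat=\bar h(1+\sum_k\iota_kv_k)$. Expanding $h=\bar h\prod_k(1+v_k)^{\iota_k}$ in the norm $\|\cdot\|_{(0)}$ gives the bounds on $\bar h-h$ and $h^\flat-h$.

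Write a marginal as $p=\Av f_a$, where the averaging operator $\Av$ is self-adjoint and commutes with $S$. From a fold in arm $a$, define $\widetilde p$ by $\ip{\widetilde p}{T}=\Eh(\Av ST)$. It has mean $Sp$ and depends only on the retained coordinates. Each $Q_\bl$ is a signed sum of at most $2^n$ tensor products of the $P_l$. Bernstein's inequality for their local basis coefficients gives
\[
\|\widetilde p-Sp\|_\infty\lesssim\sqrt{J/K}=K^{-\delta/2}.
\]

Let $p^\circ$ be a histogram estimate of $p$ on the grid of Step 1. Its uniform error is polynomially small. With independent copies $\widetilde p_1,\dots,\widetilde p_{k_1}$ of $\widetilde p$, estimate $1/p$ by
\[
\frac1{p^\circ}\sum_{k=0}^{k_1}\ \prod_{i=1}^k\Big(1-\frac{\widetilde p_i}{p^\circ}\Big).
\]
If every $\widetilde p_i$ is replaced by $Sp$, this expression becomes $\{1-(1-Sp/p^\circ)^{k_1+1}\}/Sp$. For a large constant $k_1$, this is uniformly within $K^{-1}$ of $1/Sp$.

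Let $\widetilde h$ be the product of independent estimates of the factors of $h$. It is affine in each of the copies $\widetilde p_i$ that it uses. Replacing the copies by their means one at a time gives
\[
\widetilde h-\bar h=\sum_ic_i(\widetilde p_i-Sp_i)+\varrho,\qquad \|\varrho\|_\infty\lesssim K^{-1}.
\]
Here $c_i$ does not depend on fold $i$, and it is bounded by a constant with probability tending to one. Set $c_i$ to zero when this bound fails. Since $\ip{c_i(\widetilde p_i-Sp_i)}{T}=(\Eh_i-\E)\{\Av_iS(c_iT)\}$, part (i) follows.

For (ii), let $\widetilde h_k$ be the estimate in (i) for the ratio $h/p_k$, and put
\[
\cW(T)=\ip{\widetilde h}{T}+\sum_k\iota_k\,\Eh_k\{\Av_k(I-S)(\widetilde h_kT)\}.
\]
Then $\cW(T)-\ip{h^\flat}{T}$ equals
\[
\ip{\widetilde h-\bar h}{T}+\sum_k\iota_k\Big[(\Eh_k-\E)\{\Av_k(I-S)(\widetilde h_kT)\}+\ip{\widetilde h_k-\bar h/Sp_k}{(p_k-Sp_k)T}\Big].
\]
Each term is a noise, after truncating $\widetilde h_k$ in the same way as $c_i$.
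\end{proof}

\section*{Appendix B. Proofs of Proposition \ref{p:main} and Theorems \ref{t:one} and \ref{t:two}}

In B.1 and B.2, let $\cW$, $w^\flat$ and $\cN=\cW-\ip{w^\flat}{\cdot}$ be given by Lemma \ref{l:ratio}(ii) for the ratio $w$.

\subsection*{B.1. Proposition \ref{p:main} under condition (I)}

Use the construction in Section \ref{s:spec}. The choice \eqref{eq:gamma} gives $\delta\le1/4$ and
\begin{equation}\label{eq:delta}
J^{-2\gamma}\le K^{-3\delta},\qquad\rho^2\le K^{-1/2-2\delta}.
\end{equation}
The uniform error of the regressogram is polynomially small. Condition on $\widehat\eta$, and put $g=(\eta-\widehat\eta)f_1$.

\emph{Size of the blocks.} In a block with $\Lambda>J$, let $\Gamma=\int g\,\phi_+\phi_-^\top$ and $\Omega=\int w\,\phi_+\phi_-^\top$. Write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Since $J>K^{1/2}$, the largest level $l_k$ exceeds the level of the regressogram. On cubes of level $l_k-1$, the function $g$ therefore has bounded $C^s$ norm in $z_k$. Each product function contributes a matrix of rank one to $\Omega$. Thus \eqref{eq:proj} and \eqref{eq:tail} give
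\begin{equation}\label{eq:size}
\|\Gamma\|_F\le CL^{-\sigma},\qquad\|\Omega\|_*\le C\Lambda^{-b}.
\end{equation}
Because $\Lambda_+\le\sqrt{\Lambda L}$ and $1\le L\le\Lambda$,
\begin{equation}\label{eq:key}
\Lambda_+L^{-2\sigma}\Lambda^{-2b}\le\Lambda^{\max(1/2-2\sigma,\,0)+1/2-2b}\le\Lambda^{-2\gamma}.
\end{equation}
A discarded block has $\Lambda_+>K$, so $|\ip\Gamma\Omega|\le CK^{-1/2}\Lambda^{-\gamma}$. The sum over all discarded blocks is $\lesssim K^{-1/2}J^{-\gamma}$. Retained blocks have $\Lambda\le K^2$, so there are $\lesssim1$ of them.

\emph{Concentration.} We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Suppose that i.i.d.\ matrices $W$, of dimensions polynomial in $K$, satisfy $\|W\|_\op\le R_0$ and $\|\E WW^\top\|_\op+\|\E W^\top W\|_\op\le v_0$. Then
\[
\|(\Eh-\E)W\|_\op\lesssim\sqrt{v_0/K}+R_0/K
\]
with failure probability at most $K^{-1}$.

Let $\Xi_i=\widehat\Gamma_i-\Gamma$, and let $H$ be a fixed matrix with $k$ columns and $\|H\|_\op\le1$. Take $W=(Y_j-\widehat\eta)H^\top\phi_+\phi_-^\top$. We have $\|\phi_\pm(\bm z)\|^2\le C\Lambda_\pm$ and $f_1\le C$, and the two vectors depend on disjoint sets of members. Orthonormality therefore gives $R_0\le C\sqrt\Lambda$ and $v_0\le C(k+\Lambda_-)$. Since $\Lambda_+\le K$,
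\[
\|H^\top\Xi_i\|_\op\lesssim\sqrt{(k+\Lambda_-)/K}.
\]
Apply this with $H=I$, with $H$ an orthonormal basis of the column space of $\Gamma$, and, conditionally on the first fold, with $H=\Xi_1/\|\Xi_1\|_\op$. In the last two cases $k\le C\Lambda_-$. Simultaneously for all vectors $x$,
\[
|\ip{\Gamma x}{\Xi_ix}|\lesssim\|\Gamma x\|\,\|x\|\sqrt{\Lambda_-/K},\qquad\|\Xi_1^\top\Xi_2\|_\op\lesssim\sqrt\Lambda/K .
\]
Moreover,
\[
\Lambda_-/K\le\sqrt\Lambda/K\le t^2\Lambda^{-2\gamma}K^{2\delta}\le t^2K^{-\delta}.
\]
Expand $x^\top\widehat\Sigma x=\ip{(\Gamma+\Xi_1)x}{(\Gamma+\Xi_2)x}$. With probability tending to one, in all retained blocks and for all unit vectors $x$,
\begin{equation}\label{eq:rel}
\big|x^\top\widehat\Sigma x-\|\Gamma x\|^2\big|\le\tfrac12\|\Gamma x\|^2+\tfrac12t^2 .
\end{equation}

\emph{The selected space.} By \eqref{eq:rel}, unit vectors in the range of $\Pi$ satisfy $\|\Gamma x\|^2>t^2/3$. Hence $\operatorname{rank}\Pi\le3\|\Gamma\|_F^2/t^2$. By \eqref{eq:delta}--\eqref{eq:key}, the dimension that the block contributes to $\cS$ is at most
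\[
C\Lambda_+L^{-2\sigma}\Lambda^{-2b}K^{1+2\delta}\le CK^{1-\delta}.
\]
Unit vectors orthogonal to the range of $\Pi$ satisfy $\|\Gamma x\|^2\le3t^2$, again by \eqref{eq:rel}. Therefore
\[
|\ip{\Gamma(I-\Pi)}{\Omega}|\le\sqrt3\,t\,\|\Omega\|_*\le CK^{-1/2-\delta}.
\]
Let $\Pi_\cS$ be the orthogonal projection onto $\cS$. Summing over blocks gives
\[
\dim\cS\lesssim K^{1-\delta},\qquad |\ip{(I-\Pi_\cS)g}{w}|\lesssim K^{-1/2-\delta}.
\]

\emph{The bias.} We have
\[
\widehat w-w=\sum_k\cN(\varphi_k)\varphi_k+\Pi_\cS(w^\flat-w)-(I-\Pi_\cS)w .
\]
The space $\cS$ contains the range of $S$ and is independent of the folds defining $\cN$. Lemma \ref{l:noise}(i) gives $\|\widehat w-w\|_2\lesssim K^{-\delta/2}+\rho$, and
\[
|\ip g{\widehat w-w}|\le|\cN(\Pi_\cS g)|+\|g\|_2\|w^\flat-w\|_2+|\ip{(I-\Pi_\cS)g}{w}|
\lesssim K^{-1/2}\|g\|_2+\rho^2+K^{-1/2-\delta}.
\]
This is $o_p(K^{-1/2})$, because $\|g\|_2$ is polynomially small. \qed

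\subsection*{B.2. Proposition \ref{p:main} under condition (II)}

If $b>1/4$, then (II) implies (I). We may thus assume that $b\le1/4$, and hence that $\sigma>1/2$. Choose $\delta>0$ so that $b_1=b(1-\delta)$ satisfies $b_1\sigma>1/8$. Then $\rho=K^{-b_1}$. Put $\epsilon=K^{-\sigma/(2\sigma+1)}$. Since $8b_1\sigma+4b_1>1$, the quantity $\sqrt K\rho^2\epsilon$ is polynomially small.

Define the cut norm
\[
\|e\|_\square=\sup\{|\ip e{g_1\otimes\dots\otimes g_n}|:\ \|g_j\|_\infty\le1\},
\]
so that $|\ip eh|\le\|e\|_\square\|h\|_{(0)}$. Write $P_l^\otimes$ for the $n$-fold tensor power of $P_l$. Let $\mathcal H$ be the set of functions that are bounded by one and satisfy the bound in Assumption \ref{a:out}. It is compact in the supremum norm. Applying \eqref{eq:proj} to one member at a time shows that $\|e-P_l^\otimes e\|_\infty\le CL^{-\sigma}$ for every difference $e$ of two elements of $\mathcal H$.

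\emph{The outcome regression.} We construct $\widehat\eta\in\mathcal H$ such that $e=\eta-\widehat\eta$ satisfies
\begin{equation}\label{eq:cut}
\|e\|_\square\lesssim\epsilon,\qquad\|P_l^\otimes e\|_\square\lesssim\sqrt{L/K}+\rho\epsilon\quad\text{for all }l .
\end{equation}
Start with $\widehat\eta_0=0$. Suppose that $e_i=\eta-\widehat\eta_i$ satisfies $\|e_i\|_\square\lesssim\epsilon_i:=\epsilon+\rho^i$. Let $\widetilde h$ be the estimate of $1/f_1$ from Lemma \ref{l:ratio}(i). On a new treated fold, define
\[
\mathcal Y(T)=\ip{\widehat\eta_i}{T}+\Eh\{\widetilde h\,(Y_j-\widehat\eta_i)\,T\}.
\]
Then
\[
\mathcal Y(T)-\ip\eta T=(\Eh-\E)\{\widetilde h(Y_j-\widehat\eta_i)T\}+\ip{\widetilde h-1/Sf_1}{e_if_1T}+\ip{e_i}{(f_1/Sf_1-1)T}.
\]
The first two terms are noises, and the last is $\lesssim\rho\epsilon_i\|T\|_{(0)}$. Let $\widehat\eta_{i+1}$ minimize
\[
\max_{l:\,L\le K}\ \sup_{G\in\cG_l}\frac{|\mathcal Y(G)-\ip{\eta'}{G}|}{\sqrt{L/K}+\rho\epsilon_i}
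\]
over $\eta'\in\mathcal H$. By Lemma \ref{l:noise}(ii), the criterion is $\lesssim1$ at $\eta$, and hence at the minimizer. Since $P_l$ is self-adjoint and bounded on $L_\infty$,
\[
\|P_l^\otimes e_{i+1}\|_\square\lesssim\sqrt{L/K}+\rho\epsilon_i .
\]
For $L>K$ this bound is trivial. Taking $L\asymp K^{1/(2\sigma+1)}$ gives $\|e_{i+1}\|_\square\lesssim\epsilon+\rho\epsilon_i\lesssim\epsilon_{i+1}$. A bounded number of iterations yields \eqref{eq:cut}.

The kernel of $P_l^\otimes$ is a product of functions bounded by $CL$. Thus $\|e\|_\infty\le CL^n\|e\|_\square+CL^{-\sigma}$ for every $l$, and $\|e\|_\infty$ is polynomially small.

\emph{The weight.} Let $\widetilde P_l$ be the orthogonal projection onto the span of $\cG_l$. It is a tensor power of local projections, so it is bounded for $\|\cdot\|_{(0)}$ uniformly in $l$. Let $v$ minimize
\[
\frac{\|v\|_{(0)}}{\rho}+\max_{l:\,L\le K}\sqrt{K/L}\ \sup_{G\in\cG_l}\big|\ip vG-\cW\{(I-S)G\}\big|
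\]
over the range of $\widetilde P_{\bar l}$, where $\bar l$ is the largest level with $L\le K$.

Put $v^*=(I-S)w^\flat$, so that $\|v^*\|_{(0)}\lesssim\rho$. The map $T\mapsto\cN\{(I-S)T\}$ is a noise. By Lemma \ref{l:noise}(ii), the criterion is therefore $\lesssim1$ at $\widetilde P_{\bar l}v^*$. It follows that $\Delta=v-v^*$ satisfies
\[
\|\Delta\|_{(0)}\lesssim\rho,\qquad\sup_{G\in\cG_l}|\ip\Delta G|\lesssim\sqrt{L/K}.
\]
The function $\widetilde P_l\Delta$ is a combination of elements of $\cG_l$ whose absolute coefficients sum to $\lesssim\rho$. Consequently, for all $l$,
\begin{equation}\label{eq:l2}
\|\widetilde P_l\Delta\|_2^2=\ip{\Delta}{\widetilde P_l\Delta}\lesssim\rho\sqrt{L/K}.
\end{equation}

Set $\widehat w=v+\sum_k\cW(\varphi_k)\varphi_k$, where $(\varphi_k)$ is now an orthonormal basis of the range of $S$. Then
\[
\widehat w-w=\sum_k\cN(\varphi_k)\varphi_k+\Delta+(w^\flat-w).
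\]
The $L_2$ norm of this difference is $\lesssim K^{-\delta/2}+\rho$. Its inner product with $ef_1$ is
\[
\cN\{S(ef_1)\}+\ip{ef_1}{\Delta}+\ip e{f_1(w^\flat-w)}.
\]
The first term is $\lesssim K^{-1/2}\|e\|_2$, and the third is $\lesssim\rho^2\epsilon$. Both are $o_p(K^{-1/2})$.

\emph{The remaining term.} Put $e^{[l]}=(P_l^\otimes-P_{l-1}^\otimes)e$ and $f^{[k]}=(P_k^\otimes-P_{k-1}^\otimes)f_1$. Write $2^{dl}=K^\lambda$ and $2^{dk}=K^{\lambda'}$. Then
\[
\|e^{[l]}\|_\infty\le CK^{-\sigma\lambda},\qquad\|f^{[k]}\|_{(0)}\le CK^{-b_1\lambda'}.
\]
We have $\ip{ef_1}{\Delta}=\sum_{l,k}T_{lk}$, where $T_{lk}=\ip{e^{[l]}f^{[k]}}{\Delta}$. The terms in which $\max(\lambda,\lambda')$ exceeds a large constant sum to $\lesssim K^{-1}$. There are $\lesssim1$ other terms, and we bound each in two ways.

Duality between $\|\cdot\|_\square$ and $\|\cdot\|_{(0)}$, together with \eqref{eq:cut}, gives
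\[
|T_{lk}|\lesssim\rho^2\epsilon+K^{-1/2+x},\qquad x=\lambda/2-b_1(1+\lambda').
\]
The product $e^{[l]}f^{[k]}$ lies in the range of $\widetilde P_{\max(l,k)}$. The Cauchy--Schwarz inequality and \eqref{eq:l2} therefore give
\[
|T_{lk}|\lesssim K^{-\sigma\lambda-b_1\lambda'-b_1/2+(\lambda+\lambda'-1)/4}\le K^{-1/2+y},\qquad y=(1/4-b_1/2)(1+\lambda')-(\sigma-1/4)\lambda .
\]
Since $2\sigma-1/2>0$ and
\[
y+(2\sigma-1/2)\,x=(1+\lambda')(1/4-2b_1\sigma)\le1/4-2b_1\sigma<0,
\]
the minimum of $x$ and $y$ is at most a fixed negative number. Hence $\ip{ef_1}{\Delta}=o_p(K^{-1/2})$. \qed

\subsection*{B.3. Theorems \ref{t:one} and \ref{t:two}}

Condition on the training clusters. Proposition \ref{p:main}, Lemma \ref{l:ratio}(i) and the consistency of the regressogram give $\E(\widehat\psi-\psi)^2=o_p(1)$. The centered average of $\widehat\psi-\psi$ is therefore $o_p(K^{-1/2})$, with or without the weight $N$.

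For $\theta(1,0)$, the terms involving $\widehat u_j^{(1)}$ have total mean zero by randomization. The summand for member $j$ thus has mean $\ip{(\eta-\widehat\eta)f_1}{\widehat w}+\ip{\widehat\eta}{f_0}$. Subtracting $\ip\eta{f_0}$ gives \eqref{eq:bias}. The same calculation with $\widehat w=1$ gives zero bias for $\theta(a,a)$. For $\tau$, the mean is
\[
\ip{(\eta-\widehat\eta)f_1}{\widehat w_j}+\ip{\widehat\eta f_X}{\kappa_j\widehat\kappa_{-j}+\widehat\kappa_j\kappa_{-j}-\widehat\kappa_j\widehat\kappa_{-j}}.
\]
Subtracting $\ip{\eta f_1}{w_j}$ gives \eqref{eq:bias} minus \eqref{eq:bias2}.

Proposition \ref{p:main} controls \eqref{eq:bias}. In \eqref{eq:bias2}, write each error as $(\widehat\kappa-\bar\kappa)+(\bar\kappa-\kappa)$, as in Lemma \ref{l:ratio}(i). The term with two nonrandom errors is $\lesssim\rho^2$, which is negligible under (I) by \eqref{eq:delta}. Every other term is a noise evaluated at an independent, polynomially small function. It is $o_p(K^{-1/2})$ by Lemma \ref{l:noise}(i).

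There are boundedly many strata and members, and the training sample has size $o(K)$. Dividing by the sum of the cluster weights and taking contrasts gives the stated expansions. Finally, every function used in Section \ref{s:spec} is a piecewise polynomial of bounded degree on a grid with $K^{O(n)}$ cells. This proves the claim about computation. \qed

\section*{Appendix C. Proof of Theorem \ref{t:low}}

We vary the law in one stratum of size $n$ and give the statistician $K$ clusters from each of its arms, which can only help. The outcomes are conditionally independent signs, and all outcome regressions except $\eta=\eta_1(1,\cdot)$ are zero. It suffices to find two priors with the following properties. Their data distributions have total variation distance tending to zero. With probability tending to one, both give laws in the model, the effect is zero under one, and its absolute value is at least a constant times $K^{-1/2+\varepsilon}$ under the other. In this appendix, $\asymp$ and $O(\cdot)$ hide only constants.

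Fix a nonzero function $\chi:\mathcal M\to[-1,1]$ with mean zero. Fix also a nonzero smooth function $\omega$ supported in $(0,1)^d$, with $|\omega|\le1$ and $\int\omega=0$. For $L=2^{dl}$ and $\xi\in\{\pm1\}^L$, let
\[
g_\xi(x)=\sum_k\xi_k\,\omega(2^lx-k),
\]
where $k$ indexes the cubes of level $l$. Then $\|g_\xi\|_{C^r}\le CL^{r/d}$ and $\|g_\xi\|_2=\|\omega\|_2$. In every construction the covariates are uniform in both arms.

\subsection*{C.1. Parts (i), (ii) and (iv)}

\begin{lemma}\label{l:two}
Suppose that a cluster in arm $a$ has likelihood ratio $1+\alpha_ag_\xi(X)\chi_a(\bm O)$ with respect to a reference law, where $0\le\alpha_a\le1/2$ and $|\chi_a|\le1$. Suppose that under the reference law $X$ is uniform, $\E(\chi_a\mid X)=0$, and $\E(\chi_a^2\mid X)$ is constant. Let $\xi$ be uniform. If $K^2\alpha_0^2\alpha_1^2/L\to0$, then setting the smaller $\alpha_a$ to zero changes the data distribution by $o(1)$ in total variation.
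\end{lemma}

\begin{proof}
Suppose that $\alpha_0\le\alpha_1$; the other case is symmetric. The likelihood factorizes over cubes. Given the data from arm 1, the $\xi_k$ are therefore independent, with means $\bar\xi_k$, say. By Pinsker's inequality, $\E\sum_k\bar\xi_k^2$ is at most twice the mutual information between $\xi$ and these data. Hence $\E\sum_k\bar\xi_k^2\le2K\alpha_1^2$.

Let $\xi$ and $\xi'$ be independent posterior draws, and put $t=\E(\chi_0^2)\|\omega\|_2^2K\alpha_0^2/L$. One plus the chi-squared divergence of the conditional law of the arm 0 data from the reference law is at most
\[
\E\exp\Big(t\sum_k\xi_k\xi_k'\Big)\le\exp\Big(t\sum_k\bar\xi_k^2+Lt^2/2\Big),
\]
by Hoeffding's lemma. The last exponent is nonnegative and has mean $O(K^2\alpha_0^2\alpha_1^2/L)$.
\end{proof}

In the next three constructions, take $L\asymp K^{1+3\varepsilon}$ and $\alpha_0\alpha_1=K^{-1/2+\varepsilon}$, so that Lemma \ref{l:two} applies.

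For (i), let $k\in\{1,2\}$ and
\[
f_1=1,\qquad f_0=1+\alpha_0g_\xi(x_k)\chi(m_k),\qquad\eta=\alpha_1g_\xi(x_k)\chi(m_k).
\]
Since $b+\sigma<1/2$, for small $\varepsilon$ we can choose $\alpha_0=o(L^{-b})$ and $\alpha_1=o(L^{-\sigma})$. These laws belong to the model. By \eqref{eq:id}, $\theta(0,0)=\theta(1,1)=0$, and $\theta(1,0)$ is a positive constant times $\alpha_0\alpha_1$. Moreover, $\tau=0$ if $k=1$, and $\tau=\theta(1,0)$ if $k=2$. Each of the four effects is thus a nonzero multiple of $\alpha_0\alpha_1$ for one choice of $k$.

For (iv), use the same construction with $g_\xi$ defined on $[0,1]^{nd}$. The requirements become $\alpha_0=o(L^{-b/n})$ and $\alpha_1=o(L^{-\sigma/n})$, which can be met if $b+\sigma<n/2$.

For (ii), take $\alpha_0=\alpha_1=\alpha$. This is $o(L^{-b})$ for small $\varepsilon$, because $b<1/4$. Let
\[
f_1=1+\alpha_1g_\xi(x_1)\chi(m_1),\qquad f_0=1+\alpha_0g_\xi(x_1)\chi(m_2),\qquad\eta=\chi(m_1)\chi(m_2)/2 .
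\]
The density $f_0$ is the average over $\iota=\pm1$ of $\{1+2\iota\alpha_0g_\xi(x_1)\}\{1+\iota\chi(m_2)/2\}$, so Assumption \ref{a:mix} holds. Here $\theta(1,1)=\theta(1,0)=0$, while $\tau$ is a positive constant times $\alpha_0\alpha_1$. Lemma \ref{l:two} proves (ii), with $\eta$ the same fixed function under both priors.

\subsection*{C.2. Part (iii)}

Choose $\lambda$ with $2b<\lambda<\min\{1/2,1/(4\sigma)\}$. Then $2\lambda<1<n\lambda$. For small $\varepsilon>0$ we can therefore choose powers of $2^d$ such that
\[
L_1=L_2=L\asymp K^\lambda,\qquad L_3,\dots,L_n\le L,\qquad\Lambda=\prod_jL_j\asymp K^{1+3\varepsilon}.
\]
Put $R=\lceil K^{1/2+2\varepsilon}/L\rceil$ and $\alpha^2=K^{-1/2+\varepsilon}/R$. For small $\varepsilon$,
\begin{equation}\label{eq:scales}
\alpha R\Lambda^b\to0,\qquad\alpha\sqrt{R\log K}\,L^\sigma\to0,\qquad K\alpha^2/L\asymp K^{-\varepsilon},\qquad RK\alpha^2/\sqrt\Lambda\asymp K^{-\varepsilon/2}.
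\end{equation}
The first two statements use $\lambda>2b$ and $\lambda\sigma<1/4$, respectively.

Draw independent uniform sign vectors $\xi_{uj}\in\{\pm1\}^{L_j}$ for $u\le R$ and $j\le n$, and define
\[
G_u(\bm z)=\prod_{j=1}^ng_{\xi_{uj}}(x_j)\chi(m_j),\qquad H_r=\alpha\sum_{u\le r}G_u .
\]
For $0\le r\le R$, let $\Prob_r$ be the mixture distribution of the data when $f_1=1$, $f_0=1+H_r$ and $\eta=H_r$. These are valid laws, because $|H_r|\le\alpha R\to0$. We compare $\Prob_R$ with $\Prob_0$.

\emph{Membership in the model.} Let $\alpha_j=(\alpha R\Lambda^b)^{1/n}L_j^{-b}$, so that $\prod_j\alpha_j=\alpha R$. Draw $u$ uniformly, and draw signs $\iota_1,\dots,\iota_n$ uniformly subject to $\prod_j\iota_j=1$. The average of
\[
\prod_{j=1}^n\{1+\iota_j\alpha_jg_{\xi_{uj}}(x_j)\chi(m_j)\}
\]
is $1+H_R$. By \eqref{eq:scales}, each factor is a density with $C^\beta$ norm $1+o(1)$. Thus Assumption \ref{a:mix} holds.

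On each of the $\Lambda$ products of cubes, $H_R$ is a fixed product of bumps multiplied by $\alpha$ and by a sum of $R$ independent signs. With probability tending to one, all these sums are $O(\sqrt{R\log K})$. The second statement in \eqref{eq:scales} then gives Assumption \ref{a:out}.

\emph{Separation.} We have $\theta(0,0)=\theta(1,1)=0$, and $\theta(1,0)$ is a positive constant times $\|H_R\|_2^2$. The latter is a constant times $\alpha^2(R+W)$, where $W$ is the sum of the normalized cross products of distinct $G_u$. This sum has mean zero and variance $2R(R-1)/\Lambda$. Hence, with probability tending to one, the NDE and NIE have absolute values of order $\alpha^2R=K^{-1/2+\varepsilon}$. Both are zero under $\Prob_0$.

\emph{Indistinguishability.} We add the $G_u$ one at a time. Condition on $G_1,\dots,G_{r-1}$, and write $H=H_{r-1}$. Let $G$ and $G'$ be independent copies of $G_r$. Relative to the law defined by $H$, the product of the two likelihood ratios has mean $1+\alpha^2\ip{GG'}{1/(1+H)}$ for a control cluster. For a treated cluster it has mean $1+\alpha^2\ip{GG'}{1/(1-H^2)}$. Let $\mathcal X_r$ be the chi-squared divergence caused by adding $G_r$. Then
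\[
1+\mathcal X_r\le\E\exp\Big\{K\alpha^2\Big\langle GG',\frac1{1+H}+\frac1{1-H^2}\Big\rangle\Big\}
=\E\exp\Big(K\alpha^2\sum_{\bm k}c_{\bm k}\prod_{j=1}^n\zeta_{jk_j}\Big).
\]
Here $\bm k$ indexes products of cubes, $0\le c_{\bm k}\le4/\Lambda$, and the $\zeta_{jk}$ are independent uniform signs.

Every monomial in these signs has expectation zero or one. Expanding the exponential shows that the right side can only increase when each $c_{\bm k}$ is replaced by $4/\Lambda$. Let $\bar\zeta_j$ be the mean of the $L_j$ signs for member $j$. Its odd moments vanish. For $k\ge1$, we use $\E\bar\zeta_j^{2k}\le(2k-1)!!/L^k$ when $j\le2$, and $\E\bar\zeta_j^{2k}\le1/L_j$ when $j\ge3$. Since $\{(2k-1)!!\}^2\le(2k)!$,
\[
\mathcal X_r\le\sum_{k\ge1}\frac{(4K\alpha^2)^{2k}}{(2k)!}\prod_{j=1}^n\E\bar\zeta_j^{2k}
\le\frac{L^2}{\Lambda}\sum_{k\ge1}\Big(\frac{4K\alpha^2}{L}\Big)^{2k}=O\Big(\frac{K^2\alpha^4}{\Lambda}\Big).
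\]
This bound is uniform in $G_1,\dots,G_{r-1}$. By convexity and the triangle inequality, the total variation distance between $\Prob_R$ and $\Prob_0$ is $O(RK\alpha^2/\sqrt\Lambda)=O(K^{-\varepsilon/2})$. \qed

\end{document}
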